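\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\bmo}{{\rm BMO}}
\newcommand{\ve}{\varepsilon}

\title{Open-Loop Mean--Variance Equilibria under Feedback Changes of the Control: Density and Non-Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the open-loop mean--variance equilibrium of Hu, Jin and Zhou responds to a change of control variable $u=CX+v$, where $X$ is wealth and $C$ is bounded. This change preserves the admissible wealth processes and their costs. The market is complete, with a deterministic interest rate and a risk premium that is bounded and bounded away from zero. When risk tolerance is a positive constant, we prove that every admissible strategy is an $L^2$ limit of unique equilibria of such reformulations. The coefficient $C$ is adapted and can be taken to vanish until arbitrarily close to maturity. When risk tolerance is proportional to wealth, initial wealth is positive and the risk premium is deterministic, every strategy with nonnegative terminal wealth is such a limit. In the latter setting we also solve the problem for all deterministic $C$. An equilibrium can fail to exist on any horizon, and for constant coefficients the sign condition of Hu, Jin and Zhou is necessary for existence on all horizons. All the results apply to the Black--Scholes market.
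\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{}{Open-Loop Equilibria under Feedback Changes of the Control}

\section{Introduction}

An investor with mean--variance preferences will generally want to abandon tomorrow the plan that is optimal today. One may let her commit to the initial plan \cite{ZL}, or look for an equilibrium of the game among her successive selves. Equilibria in feedback form were found by Basak and Chabakauri \cite{Basak} for constant risk tolerance, and by Bj\"ork, Murgoci and Zhou \cite{BMZ} for risk tolerance proportional to wealth.

Hu, Jin and Zhou \cite{HJZ} introduced {\it open-loop} equilibria for time-inconsistent stochastic linear--quadratic (LQ) control. In their definition a deviating self takes the future control {\it process} as given. They constructed an equilibrium for scalar problems with deterministic coefficients, under certain sign conditions, and for the mean--variance problem in a complete market with a random risk premium. In \cite{HJZ2} they proved that these equilibria are unique. Further existence and uniqueness theory can be found in \cite{Yong,Wang1,Wang2}.

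We ask how much of this theory can be made independent of the way the control is written. Consider a bank account and one stock. The control may be the amount held in the stock, as in \cite{HJZ}, or the amount held in the bank. The two descriptions give the same wealth processes, path by path, and the same costs. Both belong to the LQ class of \cite{HJZ}. Yet with constant risk tolerance, an equity premium of $6\%$ and thirty years to maturity, their unique equilibria hold amounts of stock that differ by a factor of about six. The two controls are related by a feedback change of variable $u=CX+v$, and our aim is to find out which strategies become equilibria as $C$ varies.

That some dependence on $C$ occurs is known. The closest work is by Ni, Li, Zhang and Krstic \cite{NLZK,NLZK2}. Their {\it mixed equilibria} for discrete-time LQ and mean--variance problems consist of a deterministic feedback part and an open-loop part, and our equilibria are the continuous-time analogue. They characterize mixed equilibria by difference equations, and give an example where several exist although no open-loop or feedback equilibrium does. Wang \cite{Wang2} uses a related splitting to treat the open-loop and feedback notions together. In games between distinct players, the role of the strategic variable is a classical subject \cite{Basar,KM}; see \cite{Okano} for a recent study of its effect on existence. To our knowledge, the set of strategies that arise in this way from one mean--variance problem has not been determined.

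Throughout, the interest rate is deterministic and the risk premium $\theta$ is bounded and bounded away from zero. We first let $\theta$ and $C$ be deterministic, which keeps us inside the class of \cite{HJZ}. Suppose risk tolerance is proportional to wealth and initial wealth is positive. Then every rule $u_s=k_s\theta_sX_s$ with $k$ positive, Lipschitz and equal to the myopic value at maturity is the unique equilibrium for some $C$. For other choices of $C$ there is no equilibrium, however short the horizon. With constant coefficients, an equilibrium exists on all horizons exactly when the sufficient condition of \cite[Theorem 4.4(iii)]{HJZ} holds.

Our main result, Theorem \ref{main}, allows $C$ to be a bounded adapted process. With constant positive risk tolerance, {\it every} admissible strategy is an $L^2$ limit of unique equilibria, and $C$ need only be nonzero on an arbitrarily short final interval. Here $\theta$ may be random. With proportional risk tolerance, positive initial wealth and deterministic $\theta$, every strategy with nonnegative terminal wealth is a limit of unique equilibria. Thus an $L^2$-closed property of equilibria can hold in all formulations only if it holds for all these strategies. The bound on $C$ depends on the target and on the accuracy. For adapted $C$ the coefficient of the state in the drift is random, whereas it is deterministic in \cite{HJZ,HJZ2}. Their definition applies unchanged, and we prove the characterization that we need.

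The proof rests on writing the equilibrium condition so that $C$ enters only through one scalar process $g$ and its volatility $\eta$. By a rapidly oscillating choice of $C$, these two can be prescribed almost independently. We may therefore design the equilibrium with $g$ and $\eta$ unrelated. We then return to an actual $C$ by a perturbation that is small in operator norm, which preserves both existence and uniqueness.

Section \ref{setting} sets up the problem and Section \ref{char} derives the equilibrium condition. Section \ref{det} treats deterministic coefficients. Section \ref{dens} proves the density theorem, and Section \ref{concl} lists what remains open.

\section{Problem Setting}\label{setting}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\cF_t)$, and write $\E_t=\E[\,\cdot\,|\cF_t]$. All processes are progressively measurable, a prime denotes transposition, and $K$ is a constant that may change from line to line. We use the following notation:

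\medskip
\begin{tabular}{rl}
$\cH$:& $\R^d$-valued processes with $\|z\|^2=\E\int_0^T|z_s|^2ds<\infty$.\\
$\cS$:& continuous real processes with $\E\sup_s|N_s|^2<\infty$.\\
$\|U\|_\bmo^2$:& the supremum of $\|\E_\tau\int_\tau^T|U_s|^2ds\|_\infty$ over stopping times $\tau$.\\
$\cE(\beta)$:& the stochastic exponential of $\int_0^\cdot\beta_s'dW_s$.
\end{tabular}
\medskip

The model is that of \cite[Section 5]{HJZ}. The interest rate $r$ is bounded and deterministic. The risk premium $\theta$ is a bounded process, and we assume throughout that $|\theta|\ge\underline\theta$ for a constant $\underline\theta>0$. A {\it strategy} $u\in\cH$ generates the wealth
\begin{equation}\label{wealth}
dX_s=(r_sX_s+\theta_s'u_s)ds+u_s'dW_s,\qquad X_0=x_0.
\end{equation}
At time $t$, with wealth $x_t$, the investor wishes to minimize
\begin{equation}\label{cost}
\tfrac12\Var_t(X_T)-(\mu_1x_t+\mu_2)\E_t[X_T].
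\end{equation}
We call $\mu_1x_t+\mu_2$ her risk tolerance. Like \cite[Section 5.4]{HJZ}, we distinguish two cases:
\[
\mbox{{\bf Case 1:} }\ \mu_1=0,\ \mu_2>0;\qquad\quad
\mbox{{\bf Case 2:} }\ \mu_1>0,\ \mu_2=0,\ x_0>0.
\]

Let $C$ be a bounded $\R^d$-valued process. Substituting $u=CX+v$ in (\ref{wealth}) gives
\begin{equation}\label{wealthC}
dX_s=[(r_s+\theta_s'C_s)X_s+\theta_s'v_s]ds+[C_sX_s+v_s]'dW_s.
\end{equation}
From any initial time and wealth, $v\mapsto u$ is a bijection between square-integrable controls that preserves $X$, and hence preserves (\ref{cost}). In financial terms, the investor keeps her wealth in a fund with volatility $C$ and adds a zero-cost position with exposure $v$. We therefore call $C$ a {\it fund}. The bank account is $C=0$. If there is a single stock with volatility $\sigma$, then $C=\sigma$ is that stock, and $-v/\sigma$ is the amount in the bank.

Let $J_C(t,x_t;v)$ denote the cost (\ref{cost}) under the dynamics (\ref{wealthC}). We apply the definition of \cite{HJZ,HJZ2} to this problem.

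\begin{definition}\label{def}
Let $u\in\cH$ have wealth $X$, and put $v=u-CX$. We call $u$ a $C$-equilibrium if, for every $t\in[0,T)$ and every square-integrable $\cF_t$-measurable vector $\nu$,
\[
\liminf_{\ve\downarrow0}\frac{J_C(t,X_t;v+\nu\id_{[t,t+\ve)})-J_C(t,X_t;v)}{\ve}\ge0\quad\mbox{a.s.}
\]
\end{definition}

We always report an equilibrium by its actual position $u$, so that different funds can be compared. Uniqueness means uniqueness in the whole of $\cH$.

With a fund $C$ we associate the solution $(g,\eta)$ of the backward stochastic differential equation (BSDE)
\begin{equation}\label{geq}
dg_s=-C_s'(g_s\theta_s+\eta_s)ds+\eta_s'dW_s,\qquad g_T=1.
\end{equation}
Thus $g_s$ is the conditional expected growth of the fund over $[s,T]$ relative to the bank account. It is positive, bounded and bounded away from zero. We call $C$ {\it regular} if $\eta$ is bounded. All funds in this paper are regular. If $\theta'C$ is deterministic, then $\eta=0$ and (\ref{wealthC}) belongs to the LQ class of \cite{HJZ}.

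We shall need the following standard facts about BMO martingales \cite{Kazamaki}.

\begin{lemma}\label{bmo}
Let $\|U\|_\bmo<\infty$, $N\in\cS$, $z\in\cH$, and let $I\subset[0,T]$ be a closed interval. Then
\[
\E\int_IN_s^2|U_s|^2ds\le\|U\|_\bmo^2\,\E\sup_IN^2,\qquad
\Big\|\int_0^T|U_s||z_s|ds\Big\|_{L^2}\le2\|U\|_\bmo\|z\|.
\]
Moreover, $\E\exp(p\int_0^T|U_s|ds)<\infty$ for every $p$.
\end{lemma}

\begin{proof}
Conditioning at the first time in $I$ when $N^2>y$ gives
\[
\E\int_I\id_{\{N_s^2>y\}}|U_s|^2ds\le\|U\|_\bmo^2\,\p(\sup_IN^2>y).
\]
Integration in $y$ proves the first inequality. For $0\le\xi\in L^2$ and $N_s=\E_s\xi$ we have $\E[\xi\int|U||z|ds]=\E\int N|U||z|ds$. The second inequality now follows from the first and the inequalities of Cauchy--Schwarz and Doob. The last claim follows from the John--Nirenberg inequality \cite[Theorem 2.2]{Kazamaki}, by which $\E\exp(\delta\int_0^T|U|^2ds)<\infty$ whenever $\delta\|U\|_\bmo^2<1$.
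\end{proof}

\section{Characterization of Equilibrium Strategies}\label{char}

In this section we express the equilibrium condition as an affine equation in $\cH$ and show that this equation is stable. Time arguments will often be omitted.

For a strategy $u$ with wealth $X$, define
\[
m_s=\E_s[X_T],\qquad dm=z'dW,\qquad w=m+\mu_1X+\mu_2,\qquad \zeta=z+\mu_1u.
\]
Then $\zeta$ is the volatility of $w$. Reading (\ref{wealth}) as a Lipschitz BSDE shows that $(X_0,u)$ is a bounded linear function of $X_T\in L^2$. Given $z\in\cH$, exactly one constant $m_0$ makes the initial value of $m_0+\int_0^Tz'dW$ equal to $x_0$. Hence $u\mapsto z$ is an affine homeomorphism of $\cH$.

By a {\it pair} we mean any two bounded processes $(g,\eta)$ with values in $\R$ and $\R^d$. They need not come from a fund. Given a pair and $u\in\cH$, martingale representation yields a unique $(\phi,f)\in\cS\times\cH$ such that
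\begin{equation}\label{phi}
d\phi=g\,dw+\eta'\zeta\,ds-(\phi\theta+f)'dW,\qquad\phi_T=\mu_1X_T+\mu_2.
\end{equation}
We set $\cR_{g,\eta}(u)=f$. This defines a continuous affine map of $\cH$ into itself.

\begin{proposition}\label{iff}
Let $C$ be a regular fund and let $(g,\eta)$ solve (\ref{geq}). Then $u$ is a $C$-equilibrium if and only if $\cR_{g,\eta}(u)=0$.
\end{proposition}

\begin{proof}
We first follow the spike variation argument of \cite{HJZ,HJZ2}. The deviation in Definition \ref{def} changes wealth by $\Delta$, where $\Delta_t=0$ and
\[
d\Delta=[(r+\theta'C)\Delta+\theta'\nu\id_{[t,t+\ve)}]ds+[C\Delta+\nu\id_{[t,t+\ve)}]'dW.
\]
It changes the cost by exactly
\begin{equation}\label{change}
\E_t[(X_T-w_t)\Delta_T]+\tfrac12\Var_t(\Delta_T),\qquad\mbox{where }0\le\Var_t(\Delta_T)\le K\ve|\nu|^2.
\end{equation}
Let $(Y,Z)\in\cS\times\cH$ solve
\begin{equation}\label{Yadj}
dY=-C'(Y\theta+Z)ds+Z'dW,\qquad Y_T=X_T,
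\end{equation}
and put $\Lambda=Y\theta+Z-w(g\theta+\eta)$. It\^o's formula for $e^{\int_s^Tr}(Y_s-w_tg_s)\Delta_s$ gives
\[
\E_t[(X_T-w_t)\Delta_T]=\nu'\,\E_t\int_t^{t+\ve}e^{\int_s^Tr}\big[\Lambda_s+(w_s-w_t)(g_s\theta_s+\eta_s)\big]ds.
\]
Since $w\in\cS$ and $g\theta+\eta$ is bounded, the term containing $w_s-w_t$ is a.s.\ $o(\ve)$. So $\Lambda=0$ implies that $u$ is a $C$-equilibrium.

Conversely, let $u$ be a $C$-equilibrium. Take for $\nu$ small positive and negative multiples of the coordinate vectors. Then (\ref{change}) shows that, for each $t$,
\[
\frac1\ve\,\E_t\int_t^{t+\ve}e^{\int_s^Tr}\Lambda_sds\to0\quad\mbox{a.s.}
\]
By the Lebesgue differentiation theorem for $L^2(\Omega)$-valued functions, the left side tends to $e^{\int_t^Tr}\Lambda_t$ in $L^2$ for a.e.\ $t$. Hence $\Lambda=0$.

It remains to eliminate $C$. If $\Lambda=0$, put $\phi=gw-Y$. Then $Z=w\eta+\phi\theta$, and (\ref{geq}) and (\ref{Yadj}) give
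\begin{equation}\label{Ydg}
dY=w\,dg+\phi\theta'dW,\qquad Y_T=X_T.
\end{equation}
Since $d(gw)=g\,dw+w\,dg+\eta'\zeta\,ds$, this is (\ref{phi}) with $f=0$. Conversely, if $\phi$ satisfies (\ref{phi}) with $f=0$, then $Y=gw-\phi$ satisfies (\ref{Ydg}). Its volatility $Z=w\eta+\phi\theta$ obeys $Y\theta+Z=w(g\theta+\eta)$. So $(Y,Z)$ is the solution of (\ref{Yadj}), and $\Lambda=0$.
\end{proof}

\begin{remark}
{\rm The definition in \cite{HJZ} has a limit where \cite{HJZ2} has a lower limit. For regular funds the two agree. Indeed, let $F$ solve (\ref{wealthC}) with $v=0$ and $F_0=1$. The process $P_s=\E_s[(F_T/F_s)^2]$ is positive, bounded and continuous. We have $\E_t\Delta_T=O(\ve)$ and $\E_t\Delta_T^2=\E_t[P_{t+\ve}\Delta_{t+\ve}^2]=\ve P_t|\nu|^2+o(\ve)$. At an equilibrium the quotient in Definition \ref{def} therefore converges to $\frac12P_t|\nu|^2$, which is strictly positive for $\nu\neq0$.}
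\end{remark}

Call a pair {\it well posed} if $\cR_{g,\eta}$ is a bijection of $\cH$, and call $\cR_{g,\eta}^{-1}(0)$ its {\it root}. If the pair of a regular fund is well posed, its root is the unique equilibrium. We measure the distance between two pairs by
\[
\varrho=\|g-\tilde g\|_\infty+\|\eta-\tilde\eta\|_\bmo.
\]

\begin{proposition}\label{stable}
The well-posed pairs form an open set for this distance, and the root is a continuous $\cH$-valued function on that set.
\end{proposition}

\begin{proof}
Fix $u$ and subtract the two versions of (\ref{phi}). Denoting differences by bars, we get $\bar\phi_T=0$ and
\[
d\bar\phi=\big[\mu_1\bar g(rX+\theta'u)+\bar\eta'\zeta\big]ds+(\bar g\zeta-\bar\phi\theta-\bar f)'dW.
\]
By Lemma \ref{bmo}, the total variation of the drift term has $L^2$ norm at most $K\varrho(1+\|u\|)$. The same bound follows for $\sup|\bar\phi|$ and for the volatility of $\bar\phi$. It also holds for $\|\bar g\zeta\|$. Therefore
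\[
\|\cR_{g,\eta}(u)-\cR_{\tilde g,\tilde\eta}(u)\|\le K\varrho(1+\|u\|),
\]
with $K$ independent of the pairs. So the constant terms of the two affine maps differ by at most $K\varrho$, and so do their linear parts in operator norm. A bounded linear bijection of $\cH$ has a bounded inverse, and the Neumann series completes the proof.
\end{proof}

\section{Equilibrium for Deterministic Funds}\label{det}

We now solve the problem when $\theta$ and $C$ are deterministic. The first step is stated more generally, because it will be used again in Section \ref{dens}.

\subsection{Proportional Strategies}

Consider Case 2. Let $\tau$ be a stopping time, and let $(g,\eta)$ be a pair with $g_T=1$ and $dg=\dot g\,ds$ on $[\tau,T]$, where $\dot g$ is bounded. In terms of $Y=gw-\phi$, equation (\ref{phi}) on $[\tau,T]$ reads
\begin{equation}\label{Ylate}
dY=(\dot gw-\eta'\zeta)ds+[(gw-Y)\theta+f]'dW,\qquad Y_T=X_T.
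\end{equation}
For $f=0$, the Ansatz $u=k\theta X$, $m=aX$, $Y=MX$ leads to
\begin{equation}\label{ric}
\left\{\begin{array}{l}
\dot a=-(r+k|\theta|^2)a,\qquad a_T=1,\\
\dot M=-(r+k|\theta|^2)M+(\dot g-k\theta'\eta)(a+\mu_1),\qquad M_T=1,\\
(1+k)M=g(a+\mu_1).
\end{array}\right.
\end{equation}

\begin{lemma}\label{decouple}
Suppose (\ref{ric}) has a bounded adapted solution on $[\tau,T]$ with $M$ bounded away from zero. Each $f\in\cH$ then determines $\hat m,\hat Y\in\cS$ and $\hat u\in\cH$ on $[\tau,T]$, all zero when $f=0$, with the following property. For any square-integrable wealth $X_\tau$, equation (\ref{Ylate}) has a solution $Y\in\cS$ for exactly one strategy on $[\tau,T]$, and
\[
u=k\theta X+\hat u,\qquad m=aX+\hat m,\qquad Y=MX+\hat Y.
\]
\end{lemma}

\begin{proof}
Use these three identities as a change of unknowns, and put $\hat z=z-au$. Then $w=\hat m+(a+\mu_1)X$ and $\zeta=\hat z+(a+\mu_1)u$. By (\ref{wealth}) and (\ref{ric}), the equations for $m$ and $Y$ are equivalent to
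\[
\left\{\begin{array}{l}
d\hat m=-a\theta'\hat u\,ds+\hat z'dW,\qquad\hat m_T=0,\\
d\hat Y=\big[\dot g\hat m-\eta'\hat z-((a+\mu_1)\eta+M\theta)'\hat u\big]ds+\hat Z'dW,\qquad\hat Y_T=0,\\
M\hat u=(g\hat m-\hat Y)\theta+f-\hat Z.
\end{array}\right.
\]
After $\hat u$ is eliminated, this is a linear BSDE with bounded coefficients in which $X$ does not appear. It has a unique square-integrable solution, which is zero if $f=0$. Substituting $u=k\theta X+\hat u$ in (\ref{wealth}) then determines $X$ from $X_\tau$.
\end{proof}

\subsection{Existence and Uniqueness}

For the rest of this section $\theta$ and $C$ are deterministic. Let $\lambda=\theta'C$ be the excess return of the fund, so that $g_s=e^{\int_s^T\lambda}$ and $\eta=0$. Consider the equation
\begin{equation}\label{keq}
1+k_s=e^{-\int_s^Tk\lambda}\Big(1+\mu_1e^{-\int_s^T(r+k|\theta|^2)}\Big).
\end{equation}
It is a locally Lipschitz ODE for the two integrals $\int_s^Tk\lambda$ and $\int_s^Tk|\theta|^2$. Either it has a unique continuous solution on $[0,T]$, or its maximal solution lives on some $(t^*,T]$ with $t^*\ge0$, and $\int_{t^*}^T|k|ds=\infty$.

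\begin{theorem}\label{detmain}
Let $\theta$ and $C$ be deterministic. In Case 1 the unique $C$-equilibrium is
\begin{equation}\label{case1}
u_s=\mu_2e^{-\int_s^T(r+\lambda)}\theta_s.
\end{equation}
In Case 2 a $C$-equilibrium exists if and only if (\ref{keq}) has a continuous solution on $[0,T]$. It is then unique and given by $u=k\theta X$.
\end{theorem}

\begin{proof}
In Case 1, equation (\ref{phi}) with $f=0$ makes $\phi$ a martingale ending at $\mu_2$. It is therefore equivalent to $\phi=\mu_2$ and $gz=\mu_2\theta$. The strategy that generates this $z$ is (\ref{case1}).

In Case 2, system (\ref{ric}) is solved on any closed interval $[t,T]$ where $k$ exists by
\[
a_s=e^{\int_s^T(r+k|\theta|^2)},\qquad M_s=g_sa_se^{\int_s^Tk\lambda}.
\]
If $k$ exists on $[0,T]$, Proposition \ref{iff} and Lemma \ref{decouple} give the claim.

Otherwise, suppose that $u$ is a $C$-equilibrium. For $t>t^*$, Lemma \ref{decouple} shows that $dm=km\theta'dW$ on $[t,T]$. Hence
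\[
(\E|X_T|)^2=(\E|m_t|)^2\le\E m_t^2=e^{-\int_t^Tk^2|\theta|^2}\,\E X_T^2.
\]
The right side tends to zero as $t\downarrow t^*$. So $X_T=0$, which contradicts $x_0>0$.
\end{proof}

The example in the introduction is (\ref{case1}) with $\lambda=0.06$ and $T-s=30$.

\begin{corollary}\label{cor}
Consider Case 2 with deterministic $\theta$.
\begin{itemize}
\item[(i)] For every Lipschitz function $k>0$ on $[0,T]$ with $k_T=\mu_1$, there is a deterministic fund whose unique equilibrium is $u=k\theta X$.
\item[(ii)] For every $\ve\in(0,T)$, there is a deterministic fund that vanishes on $[0,T-\ve]$ and has no equilibrium.
\item[(iii)] If $r$, $\theta$ and $C$ are constant, a $C$-equilibrium exists for every $T$ if and only if $\lambda\ge0$.
\item[(iv)] If in (iii) both $r$ and $\lambda$ are positive, then $k_s<0$ whenever $T-s$ is sufficiently large.
\end{itemize}
\end{corollary}

\begin{proof}
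(i) Define $a$ from $k$ as above. Equation (\ref{keq}) holds for $C=\lambda\theta/|\theta|^2$ with the bounded function
\[
\lambda_s=\frac1{k_s}\frac{d}{ds}\ln\frac{1+k_s}{1+\mu_1/a_s}.
\]

(ii) Let $C=N\id_{(T-\ve,T]}\theta/|\theta|^2$ with $N\ge\|\theta\|_\infty^2$. Put $I(h)=\int_{T-h}^Tk$ and $b=\mu_1e^{-T\|r\|_\infty}$. As long as $h\le\ve$ and $k\ge0$ on $[T-h,T]$, equation (\ref{keq}) gives
\[
k_{T-h}=\dot I(h)\ge e^{NI(h)}-1+b\ge b.
\]
So $k$ stays positive, and $h\le N^{-1}\int_0^\infty(e^y-1+b)^{-1}dy$. For large $N$ the solution explodes before $h=\ve$.

(iii) The function $I$ now solves
\[
\dot I=e^{-\lambda I}\big(1+\mu_1e^{-rh-|\theta|^2I}\big)-1,\qquad I(0)=0.
\]
In particular $\dot I>-1$ and $I\ge-h$. If $\lambda\ge0$, this bounds $\dot I$ on bounded intervals. If $\lambda<0$, then $I$ becomes positive at once and $\dot I>e^{|\lambda|I}-1$, so $I$ explodes.

(iv) If $\dot I$ were never negative, we would have $I(h)\ge I(1)>0$ for $h\ge1$. Then $\limsup_{h\to\infty}\dot I\le e^{-\lambda I(1)}-1<0$, a contradiction. At any zero of $\dot I$ we have $\ddot I=-r\mu_1e^{-rh-(\lambda+|\theta|^2)I}<0$. So $\dot I$ remains negative once it is negative.
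\end{proof}

\begin{remark}
{\rm For (\ref{wealthC}) in Case 2, the hypotheses of \cite[Theorem 4.4(iii)]{HJZ} are $\theta'(\theta+C)\ge0$ and $\theta'C\ge0$, which reduce to $\lambda\ge0$. By (iii), this cannot be weakened to $\lambda\ge-\delta$ for any $\delta>0$. Part (iv) applies to a stock with a positive premium when $r>0$ and the control is the amount in the bank. The equilibrium then sells the stock short far from maturity, whereas the equilibrium for $C=0$ is always long. Finally, imposing $C=k\theta$ turns (\ref{keq}) into the integral equation for the feedback equilibrium of \cite{BMZ}, as the discrete-time theory of \cite{NLZK} would suggest.}
\end{remark}

\section{Density of Equilibria for Adapted Funds}\label{dens}

The equilibria of Section \ref{det} are all parallel to $\theta$, with deterministic coefficients. Adapted funds remove both restrictions. We first identify a large class of pairs that can be approximated by funds, and then construct pairs in this class with nearly prescribed roots.

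\subsection{Approximation of Pairs by Funds}

Let $\tau\le T$ be a stopping time. We say that a pair $(g,\eta)$ is {\it of type} $\tau$ if $g$ is continuous, $g\ge\underline g$ for a constant $\underline g>0$, $g_T=1$, and
\[
dg=\eta'dW\ \mbox{ on }[0,\tau],\qquad dg=\dot g\,ds\ \mbox{ on }[\tau,T]\ \mbox{ with }\dot g\mbox{ bounded}.
\]
After $\tau$ no relation between $g$ and $\eta$ is required. The next proof uses the fact that a uniformly small oscillation can carry a nonzero bracket. This is the mechanism behind correction terms of Wong--Zakai type; see \cite{KP}.

\begin{proposition}\label{realize}
Every pair of type $\tau$ is a limit of the pairs of regular funds that vanish on $[0,\tau]$.
\end{proposition}

\begin{proof}
Fix $\alpha>0$, and add $2\alpha\theta/|\theta|$ to $\eta$ wherever $s>\tau$ and $|g\theta+\eta|<\alpha$. This moves the pair by at most $2\alpha\sqrt T$ and preserves its type. We may thus assume that $|g\theta+\eta|\ge\alpha$ on $(\tau,T]$.

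Let $h=T/n<1$, $t_i=ih$ and $N_s=\int_0^s\id_{(\tau,T]}\eta'dW$. For $0\le i<n$ define
\begin{eqnarray*}
\sigma_i&=&\inf\{s\ge t_i:|N_s-N_{t_i}|\ge h^{1/4}\}\wedge(t_{i+1}-h^2),\\
\chi_s&=&(N_{s\wedge\sigma_i}-N_{t_i})\min\{1,(t_{i+1}-s)/h^2\},\qquad s\in[t_i,t_{i+1}].
\end{eqnarray*}
The process $\chi$ is continuous, satisfies $|\chi|\le h^{1/4}$, and vanishes on $[0,\tau]$ and at $T$. Put $\tilde g=g+\chi$. Then
\[
d\tilde g=b\,ds+\tilde\eta'dW,\qquad\tilde g_T=1,
\]
where $b$ is bounded and vanishes on $[0,\tau]$. The volatility $\tilde\eta$ is zero on $(\tau,T]\cap\bigcup_i(\sigma_i,t_{i+1}]$ and equals $\eta$ elsewhere.

By Doob's inequality, $\p(\sigma_i<t_{i+1}-h^2\,|\,\cF_{t_i})\le\|\eta\|_\infty^2h^{1/2}$. Hence
\[
\E_{t_i}[t_{i+1}-\sigma_i]\le h^2+\|\eta\|_\infty^2h^{3/2}.
\]
Starting from any stopping time, bound the length of the current cell by $h$ and apply this estimate to the later cells. We obtain
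\[
\|\eta-\tilde\eta\|_\bmo^2\le\|\eta\|_\infty^2\big(h+Th+T\|\eta\|_\infty^2h^{1/2}\big).
\]
So $(\tilde g,\tilde\eta)\to(g,\eta)$ as $h\to0$.

On $(\tau,T]$ the vector $q=\tilde g\theta+\tilde\eta$ is within $h^{1/4}\|\theta\|_\infty$ of either $g\theta+\eta$ or $g\theta$. For small $h$ we therefore have $|q|\ge\frac12\min\{\alpha,\underline g\,\underline\theta\}$ there. Set $C=-bq/|q|^2$ on $(\tau,T]$ and $C=0$ on $[0,\tau]$. This process is bounded, and $(\tilde g,\tilde\eta)$ solves (\ref{geq}) for it. Since $\tilde\eta$ is bounded, $C$ is regular.
\end{proof}

\subsection{Constant Risk Tolerance}

Here $\theta$ may be random, and pairs with $g\equiv1$ will suffice.

\begin{proposition}\label{pair1}
In Case 1, every pair with $g$ bounded below by a positive constant is well posed. For every $u^*\in\cH$ and $\ve\in(0,T)$, there are a constant $S\in(T-\ve,T)$ and a pair of type $S$ whose root $u$ satisfies $\|u-u^*\|<\ve$.
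\end{proposition}

\begin{proof}
With $U=gz-\phi\theta-f$, equation (\ref{phi}) becomes
\[
d\phi=g^{-1}\eta'(U+\phi\theta+f)ds+U'dW,\qquad\phi_T=\mu_2.
\]
For each $f$ this Lipschitz BSDE has a unique solution, which determines $z$ and hence $u$. This proves the first claim.

For the second, it is enough to approximate the process $z^*$ that corresponds to $u^*$. Let
\begin{equation}\label{psi}
d\psi=(z^*-\psi\theta)'dW,\qquad\psi_0=n>1.
\end{equation}
Then $\psi=n\cE(-\theta)+\psi^0$, where $\psi^0\in\cS$ does not depend on $n$. For $L>n$, let $\sigma$ be the first exit time of $\psi$ from $(1,L)$, capped at $T$. Replacing $z^*$ by $\psi_\sigma\theta$ after $\sigma$ stops the solution of (\ref{psi}) at $\sigma$. The squared norm of this change is at most
\[
2\,\E\int_\sigma^T|z^*|^2ds+2T\|\theta\|_\infty^2\big[\p(\inf\psi\le1)+L^2\p(\sup\psi\ge L)\big].
\]
We have $\p(\inf\psi\le1)\to0$ as $n\to\infty$. For fixed $n$, we have $L^2\p(\sup\psi\ge L)\to0$ as $L\to\infty$, because $\psi\in\cS$. Choosing first $n$ and then $L$ makes $\p(\sigma<T)$, and the whole expression, as small as we wish. We may thus assume that the solution of (\ref{psi}) stays in $[1,L]$.

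Let $\phi=\psi$ on $[0,S]$, and let $\phi$ move linearly in time from $\psi_S$ to $\mu_2$ on $[S,T]$. Its values lie between $\min\{1,\mu_2\}$ and $\max\{L,\mu_2\}$. Put
\[
g\equiv1,\qquad\eta=\frac{\dot\phi}{\phi|\theta|^2}\,\theta\,\id_{(S,T]},\qquad z=z^*\id_{[0,S]}+\phi\theta\,\id_{(S,T]}.
\]
This pair is of type $S$, and $d\phi=\eta'z\,ds+(z-\phi\theta)'dW$ on $[0,T]$. This is (\ref{phi}) with $f=0$, so $z$ corresponds to the root. Finally, $\|z-z^*\|\to0$ as $S\uparrow T$.
\end{proof}

\subsection{Risk Tolerance Proportional to Wealth}

In Case 2 equation (\ref{phi}) is coupled with the wealth equation, and Corollary \ref{cor}(ii) shows that a pair need not be well posed. We shall build a pair for which the system reduces to a scalar stochastic Riccati equation before $\tau$, and to Lemma \ref{decouple} after $\tau$.

\begin{proposition}\label{pair2}
Consider Case 2 with deterministic $\theta$. Let $u^*\in\cH$ have terminal wealth $X_T^*\ge0$, and let $\ve\in(0,T)$. There are a stopping time $\tau$ with $\p(\tau<T-\ve)<\ve$ and a well-posed pair of type $\tau$ whose root $u$ satisfies $\|u-u^*\|<\ve$.
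\end{proposition}

\begin{proof}
{\it Step 1: the target.} We may assume that $X_T^*=m_0^*\cE_T(\beta^*)$ with $m_0^*>0$ and $\beta^*$ bounded. To see this, first truncate $X_T^*$ to $[1/j,j]$. Then truncate the integrand in its martingale representation, and stop the resulting martingale when it leaves $(1/(2j),2j)$. This gives variables of the required form that approximate $X_T^*$ in $L^2$. Multiplication by constants tending to one restores the initial wealth $x_0$.

For bounded $\beta$, consider the linear equation
\begin{equation}\label{ceq}
dc=[(r+\theta'\beta)c+(\theta-\beta)'U]ds+U'dW.
\end{equation}
By It\^o's formula, it says that $c\,\cE(\beta)$ satisfies the wealth equation. Its solution with a bounded terminal value at a stopping time $\sigma$ is
\begin{equation}\label{crep}
c_s=\E_s^{\beta}\big[c_\sigma e^{-\int_s^\sigma(r+\theta'\beta)}\big],\qquad s\le\sigma,
\end{equation}
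where $\E^\beta$ refers to the measure with density $\cE_\sigma(\beta-\theta)$. So $c$ is bounded, and It\^o's formula for $c^2$ gives $\|U\|_\bmo<\infty$.

Let $(c^*,U^*)$ be the solution for $\beta^*$ with $c_T^*=1$, and let $B=\|\theta'\beta^*\|_\infty$. Then
\begin{equation}\label{clow}
m_0^*c_0^*=x_0,\qquad c_s^*\ge e^{-\int_s^Tr-B(T-s)}.
\end{equation}
Define
\[
\gamma=\frac{\beta^*+\theta}{1+\mu_1c^*},\qquad\bar k=\max\{\mu_1,2B/\underline\theta^2\}.
\]

{\it Step 2: the pair.} Let $n$ be large and $\delta=n^{-5}$. In Steps 2 and 3 the constant $K$ does not depend on $n$. Solve
\[
dg=(\gamma-g\theta)'dW,\qquad g_0=n,
\]
and let $\tau$ be the first exit time of $g$ from $(1+\bar k,n^2)$, capped at $T-\delta$. Since $g/n\to\cE(-\theta)$ uniformly in time a.s., we have
\begin{equation}\label{tau}
\p(\tau<T-\delta)\to0\quad\mbox{as }n\to\infty.
\end{equation}
Keep this $g$ on $[0,\tau]$ and put $\eta=\gamma-g\theta$ there. On $[\tau,T]$, redefine $g$ to move linearly in time from $g_\tau$ to $1$.

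For $\kappa\ge\bar k$ and $s\in[\tau,T]$, put
\[
k_s=\mu_1+(\bar k-\mu_1)\min\Big\{1,\frac{T-s}\delta\Big\}+(\kappa-\bar k)\Big(1-\frac{s-\tau}\delta\Big)^+,
\]
and $a_s=e^{\int_s^T(r+k|\theta|^2)}$. Thus $k\ge\mu_1$, $k_\tau=\kappa$ and $k_T=\mu_1$. We choose $\kappa$ so that
\begin{equation}\label{kappa}
1+\kappa=g_\tau(1+\mu_1/a_\tau).
\end{equation}
The right side is continuous and decreasing in $\kappa$, exceeds $1+\bar k$, and is at most $Kn^2$. So there is a unique root $\kappa\in[\bar k,Kn^2]$, and it is a Borel function of $(\tau,g_\tau)$. Because $r$ and $\theta$ are deterministic, the paths of $k$ and $a$ are known at time $\tau$, so both processes are adapted.

Set $M=g(a+\mu_1)/(1+k)$. It is Lipschitz in time, bounded away from zero, and $M_T=1$. On $(\tau,T]$, let $\eta$ be the multiple of $\theta$ for which the second equation of (\ref{ric}) holds. It is bounded because $k\ge\mu_1$ and $|\theta|\ge\underline\theta$. We now have a pair of type $\tau$ to which Lemma \ref{decouple} applies.

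We record three properties of the construction:
\begin{equation}\label{three}
M_\tau=a_\tau,\qquad\frac1{a_\tau}\le c_\tau^*,\qquad\int_\tau^Tk^2ds\le K\Big(T-\tau+\frac1n\Big).
\end{equation}
The first is (\ref{kappa}). The second follows from (\ref{clow}) and $\int_\tau^Tk\,ds\ge\bar k(T-\tau)/2$. The third follows from $k\le\bar k+Kn^2\id_{[\tau,\tau+\delta]}$.

{\it Step 3: the Riccati equation before $\tau$.} We claim that (\ref{ceq}) has a solution on $[0,\tau]$ with
\begin{equation}\label{nonlin}
\beta=(1+\mu_1c)\gamma-\theta,\qquad c_\tau=1/a_\tau,\qquad0<c\le c^*,
\end{equation}
and that $\sup_{s\le\tau}(c_s^*-c_s)\to0$ in probability as $n\to\infty$.

Following the approach of \cite[Proposition 5.1]{HJZ}, we truncate. Take
\[
\beta=\big(1+\mu_1(c^+\wedge c^*)\big)\gamma-\theta,
\]
and set the driver to zero after $\tau$. A scalar BSDE has a solution in $\cS\times\cH$ if its terminal value is square integrable and its driver is continuous with linear growth \cite{LSM}. This gives a solution $(c,U)$. Since $|\beta|\le K$, formula (\ref{crep}) shows that $c$ is positive and bounded, and $\|U\|_\bmo<\infty$.

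Put $\bar c=c^*-c$ and $\bar U=U^*-U$. Then $\beta^*-\beta=\mu_1\bar c^+\gamma$, and subtraction gives
\begin{eqnarray*}
d\bar c&=&[\alpha\bar c+(\theta-\beta)'\bar U]ds+\bar U'dW,\\
\alpha&=&r+\theta'\beta+\mu_1\id_{\{\bar c>0\}}\gamma'(c^*\theta-U^*).
\end{eqnarray*}
Let $\Gamma_s=\cE_s(\beta-\theta)e^{-\int_0^s\alpha}$ on $[0,\tau]$. We have $|\alpha|\le K(1+|U^*|)$. By Lemma \ref{bmo}, all moments of $\sup\Gamma$ and $\sup\Gamma^{-1}$ are therefore bounded uniformly in $n$. So the local martingale $\Gamma\bar c$ is a martingale, and
\[
\bar c_s=\Gamma_s^{-1}\E_s[\Gamma_\tau\bar c_\tau],\qquad s\le\tau.
\]
By (\ref{three}), $\bar c_\tau\ge0$. Hence $\bar c\ge0$ and the truncation is inactive, which proves (\ref{nonlin}). By (\ref{tau}) and (\ref{three}), both $c_\tau^*$ and $a_\tau$ tend to $1$ in probability. Thus $\bar c_\tau\to0$ boundedly in probability, and Doob's inequality completes the proof of the claim.

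{\it Step 4: the pair is well posed.} Fix $n$ and $f\in\cH$. We solve $\cR_{g,\eta}(u)=f$, writing $Y=gw-\phi$. On $[0,\tau]$ we have $dg=\eta'dW$ and $\eta+g\theta=\gamma$, so (\ref{phi}) becomes
\begin{equation}\label{Yearly}
dY=(w\gamma-Y\theta+f)'dW.
\end{equation}
By Lemma \ref{decouple} and $M_\tau=a_\tau=1/c_\tau$, a solution $(X,m,Y)$ on $[0,\tau]$ extends to $[0,T]$ if and only if
\[
Y_\tau-m_\tau=\hat Y_\tau-\hat m_\tau,\qquad X_\tau=c_\tau(m_\tau-\hat m_\tau),
\]
and the extension is unique.

The process $D=Y-m$ is a martingale on $[0,\tau]$. The first boundary condition determines it, and its volatility $z^D$, from $f$. Put $\tilde f=f-D\theta-z^D$ and $\hat X=X-cm$. By (\ref{nonlin}), equation (\ref{Yearly}) is then equivalent to
\begin{equation}\label{meq}
dm=z'dW,\qquad z=\beta m+\mu_1\hat X\gamma+\tilde f.
\end{equation}
Let $\hat U=u-mU-cz$, and note that $mU\in\cH$ by Lemma \ref{bmo}. By (\ref{ceq}) and (\ref{meq}), the wealth equation and the second boundary condition are equivalent to
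\begin{equation}\label{Xhat}
\left\{\begin{array}{l}
d\hat X=\big[r\hat X+\theta'\hat U+(c\theta-U)'(\mu_1\hat X\gamma+\tilde f)\big]ds+\hat U'dW,\\
\hat X_\tau=-c_\tau\hat m_\tau.
\end{array}\right.
\end{equation}

This BSDE does not involve $m$, and we check that it has a unique solution in $\cS\times\cH$. Set its driver to zero after $\tau$. By Lemma \ref{bmo}, $\int_0^\tau|c\theta-U||\tilde f|ds$ is in $L^2$. On an interval $I$ of length $h$, the same lemma gives
\[
\Big\|\int_I|U||\hat X|ds\Big\|_{L^2}\le\sqrt h\,\|U\|_\bmo\Big\|\sup_I|\hat X|\Big\|_{L^2}.
\]
The other coefficients of $(\hat X,\hat U)$ are bounded. The Picard map on $I$ therefore has Lipschitz constant $O(\sqrt h)$, uniformly in the position of $I$. Finitely many backward steps give existence and uniqueness.

The condition $X_0=x_0$ now forces $m_0=(x_0-\hat X_0)/c_0$. As $\beta$ is bounded, (\ref{meq}) has a unique solution $m\in\cS$. Conversely, $X=cm+\hat X$, $u=\hat U+mU+cz$ and $Y=m+D$ form a square-integrable solution on $[0,\tau]$ that meets both boundary conditions. So $\cR_{g,\eta}$ is a bijection.

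{\it Step 5: convergence of the root.} For $f=0$, the process $D$ and all the hatted processes vanish. Extend $\beta$ by $\beta=k\theta$ on $(\tau,T]$. The terminal wealth of the root is then
\[
X_T=(x_0/c_0)\,\cE_T(\beta).
\]
By Step 3, (\ref{tau}) and (\ref{three}), we have $c_0\to c_0^*$ and $\int_0^T|\beta-\beta^*|^2ds\to0$ in probability. Moreover, $\int_0^T|\beta|^2ds$ is bounded by a constant independent of $n$. Hence $X_T\to X_T^*$ in probability, with bounded fourth moments. It follows that $X_T\to X_T^*$ in $L^2$, and so $u\to u^*$ in $\cH$. In view of (\ref{tau}), any sufficiently large $n$ gives the proposition.
\end{proof}

\subsection{The Density Theorem}

We can now combine the three constructions.

\begin{theorem}\label{main}
Let $r$ be bounded and deterministic, and let $\theta$ be bounded with $|\theta|\ge\underline\theta>0$. Let $u^*\in\cH$ and $\ve\in(0,T)$.
\begin{itemize}
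\item[(i)] Suppose $\mu_1=0$ and $\mu_2>0$. There is a bounded adapted $C$, vanishing on $[0,T-\ve]$, for which there is exactly one $C$-equilibrium $u$, and $\|u-u^*\|<\ve$.
\item[(ii)] Suppose $\mu_1>0$, $\mu_2=0$, $x_0>0$, $\theta$ is deterministic, and $u^*$ has nonnegative terminal wealth. There is a bounded adapted $C$, vanishing on $[0,T-\ve]$ outside an event of probability less than $\ve$, for which there is exactly one $C$-equilibrium $u$, and $\|u-u^*\|<\ve$.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition \ref{pair1} in (i), and Proposition \ref{pair2} in (ii), gives a well-posed pair of type $\tau$ whose root is at distance less than $\ve$ from $u^*$. In (i) we have $\tau=S>T-\ve$. By Proposition \ref{realize}, this pair is a limit of the pairs of regular funds vanishing on $[0,\tau]$. By Proposition \ref{stable}, these pairs are eventually well posed, with roots at distance less than $\ve$ from $u^*$. By Proposition \ref{iff}, each such root is the unique equilibrium of its fund.
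\end{proof}

\begin{remark}\label{shift}
{\rm If $r=0$ and $\mu_1>0$, replacing $X$ by $X+\mu_2/\mu_1$ removes $\mu_2$ from (\ref{phi}). Part (ii) then holds for any $\mu_2$ with $\mu_1x_0+\mu_2>0$, and any target with $\mu_1X_T^*+\mu_2\ge0$.}
\end{remark}

\subsection{Examples}

Let $r$ and $\theta\ne0$ be constant.

\medskip
\noindent{\bf Case 1.} For $C=0$ the equilibrium is $\mu_2e^{-r(T-s)}\theta$, as in \cite{Basak,HJZ}. Now change the control variable only on the last day. By Theorem \ref{main}(i), the unique equilibrium can be brought arbitrarily close to zero investment. It can be brought close to the permanent short position $-N\theta$, whose expected loss grows without bound with $N$. If $d\ge2$, it can be brought close to a position orthogonal to $\theta$, which bears risk and earns no premium. Since the time-zero cost is continuous on $\cH$, its infimum over these equilibria is the pre-committed optimal value, and its supremum is $+\infty$.

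\medskip
\noindent{\bf Case 2.} For $C=0$ the equilibrium has the form $k_s\theta X_s$ with $k$ positive and deterministic. By Theorem \ref{main}(ii), every rule $u=\pi X$ with $\pi$ bounded and adapted is a limit of unique equilibria. The process $\pi$ may point in any direction and depend on the whole price history.

\section{Concluding Remarks}\label{concl}

The existence and uniqueness theorems of \cite{HJZ,HJZ2} concern a problem together with a specified control variable, and our results show that this specification cannot be dropped. In the cases covered by Theorem \ref{main}, the market and the preferences alone do not exclude any neighborhood of an admissible strategy (solvent, in Case 2), even among formulations where the equilibrium is unique. An application of open-loop equilibrium therefore needs a reason for its choice of the positions that future selves hold fixed.

Several questions remain. We have not treated Case 2 with a random risk premium, nor $\mu_1\mu_2\ne0$ beyond Remark \ref{shift}. We do not know whether strategies whose terminal wealth can be negative are also limits of equilibria in Case 2. Finally, the funds of Proposition \ref{realize} are highly leveraged. It would be useful to describe the equilibria attainable under a given bound on $C$, for instance with adapted long-only funds.

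\end{document}
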